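# The Edge of the Quenched Dirac Spectrum at Large Finite $N$, Infinite Coupling and Forward Time Hopping

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study quenched $U(N)$ lattice gauge theory in four dimensions at infinite coupling, with staggered quarks that hop in all spatial directions but only forward in time. The quark mass $z$ is any number with ${\rm Re}\,z>0$, and $N\ge N_0(z)$ is kept fixed. We prove that, at zero temperature and in infinite volume, the quark density sets in exactly at $\mu=m_\pi/2$. It initially grows as $(2\mu-m_\pi)/v$, where $v$ is the quark-exchange amplitude of two pions at rest. The limiting distribution of the Dirac eigenvalues therefore has a sharp edge, at which its density jumps from zero to $|\nabla m_\pi|^2/4\pi v$. The main step is a dilute-gas formula for the top of the Lyapunov spectrum of the transfer matrix.

## 1. Introduction

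An effective theory replaces a many-body problem by a few constants. These can be measured with one or two particles and then used to predict the properties of bulk matter. The standard example is the dilute Bose gas, whose energy is fixed by the two-body scattering length, as was proved by Dyson [1] and by Lieb and Yngvason [2]. In this paper we prove a statement of the same kind for the eigenvalues of a lattice Dirac operator at nonzero chemical potential.

Early quenched simulations found that the quark density becomes nonzero near $\mu=m_\pi/2$ [3]. Stephanov traced this to bosons made of a quark and a conjugate antiquark [4]. Toublan and Verbaarschot then derived the quenched spectrum from a chiral Lagrangian for these bosons [5]. In their picture the eigenvalues reach the mass $z$ exactly when $2\mu=m_\pi(z)$, and the repulsion between the bosons determines what happens beyond this point. The result is a strip of eigenvalues whose density jumps at the boundary.

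None of this is automatic in the microscopic theory. The pion mass is the decay rate of an ensemble average, whereas the eigenvalues are those of typical gauge fields (see [6] for a discussion of the onset). To show that eigenvalues are present, one has to bound the logarithm of a non-Hermitian determinant from below, uniformly in the volume.

Rigorous results on such spectra exist in one dimension [7], for unitarily invariant matrices [8], and for band matrices whose bandwidth diverges [9]. The closest to ours is the Haagerup–Larsen formula [8], which expresses the outer radius and the edge density of an invariant ensemble through its second and fourth moments. It rests on freeness, which fails at fixed $N$. For non-crossing lines in a $1+1$ dimensional random medium, a dilute-gas law has been obtained with replicas and tested numerically [10]. We know of no earlier proof of such a law for a lattice Dirac operator at fixed $N$.

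Our proof requires infinite coupling and a sufficiently large $N$. It also requires that backward hopping in time is dropped, as in heavy-dense QCD [11] and in one-way hopping models [12]. Spatial hopping is kept to all orders, and the quarks need not be heavy.

Section 2 states the result. Sections 3 and 4 treat the symmetries and the two-pion problem, the latter by the martingale method for weakly disordered polymers [13]. Section 5 proves the upper bound. The lower bound, in Sections 6 and 7, uses a trial evolution in which a feedback potential cancels the drift caused by the repulsion. In Section 8 we return to the eigenvalues.

## 2. The spectrum generating function

Space is $\Lambda=\{1,\dots,L\}^3$ with open boundary conditions, and time is periodic with length $L_t$. The links $U_j(x,t)$, $j=0,\dots,3$, are independent Haar matrices in $U(N)$. Staggered phases and antiperiodicity can be absorbed into them. The Dirac operator is

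$$D=D_s+\gamma e^\mu D_0,\qquad (D_0\psi)(x,t)=U_0(x,t)\psi(x,t-1),$$

$$(D_s\psi)(x,t)=\sum_{j=1}^3\big[U_j(x,t)\psi(x+\hat\jmath,t)-U_j(x-\hat\jmath,t)^*\psi(x-\hat\jmath,t)\big].$$

The full staggered operator with temporal hopping $\gamma>0$ also contains $-\gamma e^{-\mu}D_0^*$. Thus $D$ is its limit for $\gamma\to0$ at fixed $\gamma e^\mu$, and it has the same chiral symmetry. The spectrum generating function is

$$\Phi(z,\mu)=\lim_{L\to\infty}\Phi_L,\qquad \Phi_L=\lim_{L_t\to\infty}\frac{1}{NL^3L_t}\,\mathbb E\log|\det(D+z)|.$$

The quark density per site and colour is $n_q=\partial_\mu\Phi$.

On one time slice of the infinite lattice $\mathbb Z^3$ we put $\tau(A)=N^{-1}\mathbb E\,{\rm tr}A_{00}$ and

$$G=(z+D_s)^{-1},\qquad \chi=\tau(G^*G),\qquad T=\chi^{-1/2}GU_0,\qquad \Phi_0=\tau\log|z+D_s|.$$

Let $M_t=T_t\cdots T_1$ be the product over $t$ slices, and let $W_t=M_t^*M_t$. Gauge invariance gives $\tau(W_t)=1$. The zero-momentum pion correlator at $\mu=0$ is therefore proportional to $(\gamma^2\chi)^t$. We set

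$$m_\pi(z)=-\log(\gamma^2\chi),\qquad \delta=2\mu-m_\pi(z),\qquad v(z)=\lim_{t\to\infty}\frac{\tau(W_t^2)}{t}.$$

Here $\tau(W_t^2)$ is the normalized two-pion correlator in which the pions exchange a quark. The linear growth of such correlators is how threshold scattering is measured on the lattice [14].

**Theorem.** *Let $\mathcal K$ be a compact subset of $\{{\rm Re}\,z>0\}$. There is an $N_0(\mathcal K)$ such that the following holds for every fixed $N\ge N_0$. For $z\in\mathcal K$ the limits $\Phi$ and $v$ exist, and $v$ is positive and continuous. Moreover, uniformly on $\mathcal K$,*

$$\Phi=\Phi_0\quad\text{for }\delta\le0,\qquad\qquad \Phi-\Phi_0=(1+o(1))\,\frac{\delta^2}{4v}\quad\text{as }\delta\downarrow0. \tag{1}$$

**Corollary.** *Under the same assumptions:*

*(a) $n_q=0$ for $\mu<m_\pi/2$. As $\mu\downarrow m_\pi/2$, both one-sided derivatives satisfy $n_q=(1+o(1))(2\mu-m_\pi)/v$.*

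*(b) The mean eigenvalue distribution of $D$ converges, in the same order of limits, to a measure $\nu$. It has no mass in $\{{\rm Re}\,z>0,\ m_\pi(z)>2\mu\}$. If $z_0$ is interior to $\mathcal K$ and $m_\pi(z_0)=2\mu$, then for every continuous $\varphi$ of compact support*

$$\lim_{s\downarrow0}\frac1{s^2}\int\varphi\Big(\frac{z-z_0}s\Big)d\nu(z)=\frac{|\nabla m_\pi(z_0)|^2}{4\pi v(z_0)}\int_{\nabla m_\pi(z_0)\cdot\zeta<0}\varphi(\zeta)\,d^2\zeta. \tag{2}$$

### 2.1 Lyapunov exponents

We write $T^\Lambda$ and $M_t^\Lambda$ for the matrices built from $D_s$ on $\Lambda$, with the same constant $\chi$. Their size is $n=NL^3$, and

$$\det(D+z)=\det\big(1\pm e^{\delta L_t/2}M^\Lambda_{L_t}\big)\prod_t\det(z+D_s(t)).$$

For i.i.d. matrices that are bounded and have bounded inverses, the growth rates of the eigenvalues of the product are almost surely the Lyapunov exponents [15]. Hence

$$\Phi_L=\Phi_0+O(1/L)+\frac1n\max_k\Big[\frac{k\delta}2+\Gamma_L(k)\Big],\qquad \Gamma_L(k)=\lim_{t\to\infty}\frac1t\,\mathbb E\log\|\wedge^kM^\Lambda_t\|. \tag{3}$$

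The function $\Gamma_L$ is concave, vanishes at $0$ and has bounded increments. Our task is to show that $\Gamma_L(\rho n)\approx-v\rho^2n/4$ at small filling $\rho$.

## 3. Symmetries and locality of the transfer matrix

Basis vectors $e_i$ are labelled by a site and a colour. Functions of the site act by multiplication. The *density* of a matrix $A\ge0$ is $u(x)={\rm tr}A_{xx}$, and $u(f)=\sum_xu(x)f(x)$. All constants may depend on $\mathcal K$. Those in Sections 3.2 and 4 do not depend on $N$.

### 3.1 Phase averages

The law of $T$ is invariant under left and right multiplication by gauge transformations, and in particular by diagonal phases. The same holds for $T^\Lambda$. We use this through subharmonicity, as in [16]. For vectors $\xi,\xi'$,

$$\int_0^{2\pi}\log\|\xi+e^{i\theta}\xi'\|\,\frac{d\theta}{2\pi}\ \ge\ \max(\log\|\xi\|,\log\|\xi'\|). \tag{4}$$

Thus, for a polynomial that is affine in each of several phases, the mean logarithm of the norm is at least the logarithm of the norm of any coefficient.

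Attach such a phase to every row of every temporal link over a set $\mathcal W$ of sites. In $\det(D+z)$, the coefficient of the product of all these phases has modulus $(\gamma e^\mu)^{N|\mathcal W|L_t}$ times that of the determinant with $\mathcal W$ deleted. Choosing for $\mathcal W$ walls that cut $\Lambda$ into cubes of side $L_1$ gives $\Phi_L\ge\Phi_{L_1}-C/L_1-CL_1/L$. Therefore $\Phi$ exists, and for bounded $\delta$

$$\Phi\ge\Phi_{L_1}-C/L_1. \tag{5}$$

For $\xi=\sum_{|S|=k}\xi_Se_S\in\wedge^k\mathbb C^n$ let $F_t(\xi)=\mathbb E\log\|(\wedge^kM_t^\Lambda)\xi\|$.

**Lemma 1.** *(a) Applying a diagonal contraction of $\mathbb C^n$ to $\xi$ does not increase $F_t$.*

*(b) $F_t(\xi)\ge\log|\xi_S|+F_t(e_S)$ for every $S$.*

*(c) $|F_t(e_S)-F_t(e_{S'})|\le Cn^3$ for all $S,S'$ and $t$.*

*Proof.* As a function of one diagonal entry of the contraction, $F_t$ is radial and subharmonic. This gives (a). Part (b) follows from (4).

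For (c), any two sets are connected by at most $n^2$ moves $S'=S-i+j$ with $i,j$ on neighbouring sites. By (b),

$$F_t(e_S)+Cn\ge F_{t+1}(e_S)\ge F_t(e_{S'})+\mathbb E\log|\det T^\Lambda(S',S)|.$$

By Jacobi's identity this minor is, up to a factor $e^{O(n)}$, the minor of $U_0^*(z+D_s)$ with rows $S^c$ and columns $S'^c$.

Take $U_0=1$, and let the spatial links be signed permutations, one of which joins $i$ to $j$. The minor is affine in the sign of that entry. Its slope is a principal minor of $z+D_s$, of modulus at least $e^{-Cn}$. So the maximum of the minor over the links is at least $e^{-Cn}$.

A polynomial $f$ of bounded degree in one link and its conjugate satisfies $\mathbb E\log|f|\ge\log\max|f|-C$. Indeed, in Euler angles $f$ is a trigonometric polynomial and Haar measure has bounded density, so Mahler's inequality [16] applies. Using this link by link, we find that one move costs at most $Cn$. ∎

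### 3.2 One time step

Let $\omega(x)$ denote functions $Ce^{-c|x|}$, with constants that may change from line to line. Since ${\rm Re}(z+D_s)={\rm Re}\,z$, the Combes–Thomas estimate gives $\|T_{xy}\|\le\omega(x-y)$. Also $\|T^{-1}\|\le C$. By the resolvent identity, changing a link at $y$ changes $T_{xx'}$ by at most $\omega(x-y)\omega(x'-y)$.

Gauge invariance gives

$$\mathbb E\,T^*fT=q*f,\qquad q(x)=N^{-1}\mathbb E\|T_{x0}\|_{HS}^2.$$

The probability distribution $q$ has exponential tails and the symmetries of the cube. From ${\rm Re}\,G\ge c$ we get $q(0)\ge c$. Since the spectrum of $D_s$ is symmetric, $z\,\tau(D_sG)=\tau(D_s^*D_sG)$. The real part of the right side is at least $c$, so $q(\hat\jmath)\ge c$ as well. The convolution powers $q_t$ therefore obey the usual local limit bounds. These are $q_t\le C(1+t)^{-3/2}$, and $q_t(x)\ge ct^{-3/2}$ for $|x|\le10\sqrt t$ and large $t$.

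We use three known inequalities.

1. A function $F$ of independent Haar matrices, with Lipschitz constant $1$ in the Hilbert–Schmidt metric, satisfies $\|F-\mathbb EF\|_{L^p}\le C\sqrt{p/N}$ [17].
2. Let $Z$ be a Hermitian matrix function of independent variables, and let $Z^{(e)}$ be obtained by resampling the variable $e$. Put $V=\frac12\sum_e\mathbb E'(Z-Z^{(e)})^2$, where $\mathbb E'$ averages over the new sample. Then $\mathbb E\,{\rm tr}(Z-\mathbb EZ)^{2p}\le(4p)^p\,\mathbb E\,{\rm tr}V^p$ for integers $p\ge1$ [18, Theorem 4.2].
3. For $p\ge2$ put $|||Z|||=(\mathbb E\,{\rm tr}|Z|^p)^{1/p}$. Matrix martingale differences satisfy $|||\sum_s\Delta_s|||^2\le(p-1)\sum_s|||\Delta_s|||^2$ [19, Eq. (4.5)].

**Lemma 2.** *Let $A=\Psi\Psi^*$ and $A'\ge0$ be fixed matrices of finite rank with densities $u,u'$. Let $f$ be real and bounded.*

*(a) $\|{\rm tr}(fTAT^*)-u(q*f)\|^2_{L^p}\le \frac{C_p}N\sum_{x,y}\omega(x-y)u(x)^2f(y)^2$.*

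*(b) For $Z=\Psi^*T^*fT\Psi$ one has $V\le\|f\|_\infty^2\,\Psi^*(\omega*u)\Psi$.*

*(c) $|{\rm Cov}({\rm tr}fTAT^*,{\rm tr}fTA'T^*)|\le\|f\|^2_\infty\sum_{x,y}\omega(x-y)u(x)u'(y)$.*

*Proof.* The gradient of the trace with respect to a link at $y$ is bounded by Hilbert–Schmidt norms of blocks of $TAT^*fG$ or $AT^*fT$ next to $y$. Since $\|A_{xx'}\|_{HS}^2\le u(x)u(x')$, it is at most $(\omega*u)(y)\,(\omega*|f|)(y)$. The first inequality gives (a).

Resampling that link changes $T^*fT$ by $\omega_y^{1/2}\Xi\,\omega_y^{1/2}$, where $\omega_y=\omega(\cdot-y)$ and $\|\Xi\|\le\|f\|_\infty$. The square of the change in $Z$ is then at most $\|f\|_\infty^2\,u(\omega_y)\,\Psi^*\omega_y\Psi$, which gives (b). Finally, revealing the links one at a time bounds a covariance by the sum over links of the products of the oscillations. This gives (c). ∎

These fluctuation bounds use only locality. They also hold for $T$ conjugated by a slowly varying weight, and for $M_t$ with constants depending on $t$.

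## 4. Pion scattering

Two random walks in three dimensions meet only finitely often, and at large $N$ each meeting has a small effect. This gives bounds that are uniform in time.

**Lemma 3.** *Let $p\ge2$ and $N\ge N(p,\mathcal K)$. For a unit vector $\psi$ put $u_t(x)=|(M_t\psi)(x)|^2$.*

*(a) $\sum_x\|u_t(x)\|_{L^p}^2\le C_p(1+t)^{-3/2}$ and $\sup_x\|u_t(x)\|_{L^p}\le C_p(1+t)^{-3/2}$.*

*(b) The matrix elements of $W_t$ between unit vectors are martingales. Their increments have squared $L^p$ norm at most $C_pN^{-1}(1+t)^{-3/2}$.*

*(c) On a fixed subspace of dimension at most $10$, the probability that the form $W_t$ ever has an eigenvalue below $c^j$ is at most $(C/N)^j$.*

*Proof.* The process $u_s(q_{t-s}*f)$ is a martingale in $s$. Lemma 2(a) gives

$$\|u_t(f)-u_0(q_t*f)\|^2_{L^p}\le\frac{C_p}N\sum_{s<t}\sum_{x,y}\omega(x-y)\,\|u_s(x)\|^2_{L^p}\,(q_{t-s-1}*f)(y)^2.$$

Call the two quantities in (a) $\alpha_t$ and $\beta_t$. Taking $f$ supported at one site, we get

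$$\alpha_t\le \frac C{(1+t)^{3/2}}+\frac{C_p}N\sum_{s<t}\frac{\alpha_s}{(t-s)^{3/2}},\qquad \beta_t^2\le\frac C{(1+t)^3}+\frac{C_p}N\sum_{s<t}\min\Big(\frac{\alpha_s}{(t-s)^3},\frac{\beta_s^2}{(t-s)^{3/2}}\Big).$$

For large $N$, part (a) follows by induction, splitting the last sum at $t/2$. Part (b) follows from (a), Lemma 2(a) with $f=1$, and polarization.

By (b) and Doob's inequality, the smallest eigenvalue in (c) ever drops below $1/2$ with probability at most $C/N$. When it first does so it is still at least $c$, because $\|T^{-1}\|\le C$. Restarting from the image subspace and iterating gives (c). ∎

**Lemma 4.** *For large $N$ the limit $v$ exists uniformly on $\mathcal K$, and*

$$v=\chi^{-2}\,\tau\big((G^*G)^2\big)-1+O(N^{-1/2})\ \ge\ c. \tag{6}$$

*Proof.* Let $X=TT^*-1$ be independent of $W=W_t$. It has mean zero and the same law as $T^*T-1$. Splitting off the first factor of $M_{t+1}$ and averaging over phases, we obtain for any fixed $i$

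$$\tau(W_{t+1}^2)-\tau(W_t^2)=\tau(WXWX)=\sum_{j\ne i}\mathbb E|X_{ij}|^2\;\mathbb EW_{ii}W_{jj}+\sum_j\mathbb EX_{ii}X_{jj}\;\mathbb E|W_{ij}|^2.$$

By Lemma 2, $|\mathbb EX_{ii}X_{jj}|\le\min(C/N,\omega(x-y))$, where $x,y$ are the sites of $i,j$. By Lemma 3(b) the entries of $W_t$ converge in $L^2$, uniformly in $z$, and differ from $\delta_{ij}$ by $O(N^{-1/2})$. So the right side converges uniformly to $\tau(X^2)+O(N^{-1/2})$. This proves the existence and continuity of $v$, and the equality in (6).

Finally, $iD_s$ has a symmetric distribution with second and fourth moments $6$ and $66$. Hence $|z+D_s|^2$ has variance at least $30$, and $\tau(X^2)\ge c$. ∎

## 5. Repulsion and the upper bound

We now show that for every $\eta>0$ and all sufficiently small $\rho$,

$$\limsup_{L\to\infty}\frac1n\,\Gamma_L(\lfloor\rho n\rfloor)\le-\frac{v-\eta}4\,\rho^2. \tag{7}$$

Evolve a Haar-random subspace of dimension $k=\lfloor\rho n\rfloor$ with the matrices $T^\Lambda_t$. Let $\langle\cdot\rangle$ be a limit point of the time-averaged laws of its projection $P$. This law is stationary. Let $u$ be the density of $P$.

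Fix $t$, and put $Y=W_t-1$ and $\kappa(y)=y-\log(1+y)$. Replacing $M_t^\Lambda$ by $M_t$ changes $PW_tP$ by $O_t(L^2)$ in trace norm. Since $\mathbb EY=0$,

$$-2t\,\Gamma_L(k)=\langle\mathbb E\,{\rm tr}\,\kappa(PYP)\rangle+O_t(L^2). \tag{8}$$

As $\kappa\ge0$, equations (3) and (8) already give $\Phi=\Phi_0$ for $\delta\le0$, for every $N$. For any projection $Q$, phase averaging gives

$$\mathbb E\,{\rm tr}(QY)^2\ \ge\ \sum_{i\ne j}\mathbb E|Y_{ij}|^2\,Q_{ii}Q_{jj}, \tag{9}$$

since the diagonal part of $Y$ contributes a nonnegative term.

First take $t=1$. By the proof of Lemma 4, $\sum_{j\ne i}\mathbb E|(TT^*)_{ij}|^2\ge c$. So for every index $l$ there is a pair $i\ne j$ at bounded distance from it with $\mathbb E|Y_{ij}|^2\ge c$ and $\mathbb E|T_{il}T_{jl}|^2\ge c$.

The projection one step later satisfies $P'\ge c\,T^\Lambda\psi\psi^*T^{\Lambda*}$, where $\psi=Pe_l/\sqrt{P_{ll}}$. Averaging over the phases of $\psi$ gives $\mathbb EP'_{ii}P'_{jj}\ge cP_{ll}^2$ for $l$ away from the boundary. By stationarity, (8) and (9),

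$$-\Gamma_L(k)\ge c\langle\|u\|_2^2\rangle-O(L^2).$$

In proving (7) we may therefore assume that $\langle\|u\|_2^2\rangle\le C\rho^2n$.

Now let $t$ be large. Let $Q\le P$ project onto the vectors that vanish at all sites with $u>\rho^{1/4}$. Then $\langle{\rm tr}(P-Q)\rangle\le C\rho^{3/2}n$. By interlacing,

$${\rm tr}\,\kappa(PYP)\ge{\rm tr}\,\kappa(QYQ)\ge\tfrac12{\rm tr}(QYQ)^2-\tfrac13{\rm tr}|QYQ|^3.$$

Lemma 2(b) for $M_t$ bounds the second and fourth trace moments of $QYQ$ by $C_t\|u\|_2^2$ and $C_t\rho^{1/4}\|u\|_2^2$. The cubic term thus has mean at most $C_t\rho^{1/8}\|u\|_2^2$.

The matrix $\mathbb E|(W_t)_{ij}|^2$ is positive semidefinite by Schur's theorem, and its row sums equal $\tau(W_t^2)$. Its diagonal is bounded uniformly in $t$ by Lemma 3. So (9) and the Cauchy–Schwarz inequality give

$$\mathbb E\,{\rm tr}(QY)^2\ge\tau(W_t^2)\,({\rm tr}\,Q)^2/n-C\|u\|_2^2-O_t(L^2).$$

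Altogether,

$$-4t\,\Gamma_L(k)\ge\big[\tau(W_t^2)(1-C\rho^{1/2})-C-C_t\rho^{1/8}\big]\rho^2n-O_t(L^2).$$

Choosing first $t$ large and then $\rho$ small proves (7). By concavity, larger fillings do not contribute to (3) when $\delta$ is small. This gives the upper bound in (1).

## 6. A trial evolution in a box

By Lemma 1(a), we get a lower bound by inserting diagonal contractions into the product of transfer matrices. They may depend on the past. We use them to confine $k$ quarks to a box and to cancel their mean field. The density then follows a linear Markov chain.

### 6.1 Scales

The healing length of the gas is $\rho^{-1/2}$. We fix a small absolute constant $\epsilon$ and put

$$\sigma=\rho^{1/40},\quad \ell=\sigma^2/\rho,\quad w=\rho^{-1/2-\epsilon},\quad R=\rho^{-1/2-2\epsilon},\quad k=\rho NR^3,$$

$$J_0=\sigma^{-2}\rho^{-5\epsilon},\qquad J=\sigma^{-2}\rho^{-15\epsilon}.$$

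All but $\sigma$ are rounded to integers, with $\ell$ even. During a block of $\ell$ time steps the interaction is weak. The box $B$ is a cube of side $R$ with a boundary layer of width $w$. The density in it relaxes within $J_0$ blocks, and a cycle consists of $J$ blocks.

Adapting a notation of [20], we write $X\prec X'$ if, for every $\theta>0$,

$$\mathbb P(|X|>\rho^{-\theta}X')\le\rho^{1/\theta}$$

whenever $N\ge N(\theta,\mathcal K)$ and $\rho\le\rho(\theta,N,\mathcal K)$. We write $X\lesssim X'$ or $X=\mathcal O(X')$ if $X\prec\rho^{-C\epsilon}X'$ with an absolute constant $C$. These bounds are uniform in their parameters and survive polynomial union bounds. They pass to moments, since the quantities we average have moments polynomial in $1/\rho$. Only finitely many values of $\theta$ are needed, and they fix $N_0$.

Let $r_s=\sqrt{1+s}\,\log^2\rho$. Interpolating Lemma 3(a) with the tails of $q_s$ shows that the part of $M_se_i$ beyond distance $r_s$ is smaller than any power of $\rho$. We omit such terms below.

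Let $d_j(x)$ be the distance from $x_j$ to the complement of $\{1,\dots,R\}$. Define

$$h=\prod_{j=1}^3\sin\Big(\frac\pi2\min\big(1,\tfrac{d_j}w\big)\Big),\qquad \bar h=\prod_{j=1}^3\min\Big(1,\frac{d_j+\sqrt\ell}w\Big),\qquad g=q_\ell*h.$$

The function $\log\bar h$ has Lipschitz constant $C/\sqrt\ell$, and $h\le C\bar h$. For $s\le\ell$ we have $q_s*\bar h\asymp\bar h$. For $\ell/2\le s\le\ell$ we have $q_s*h\asymp\bar h$ within distance $\sqrt\ell$ of $B$.

Each factor $h_1$ of $h$ satisfies $h_1(x+y)+h_1(x-y)\ge2h_1(x)(1-Cy^2/w^2)_+$. Since $q_\ell$ is even in each coordinate,

$$g\ge(1-C\ell/w^2)\,h,\qquad \ell/w^2=o(\ell\rho). \tag{10}$$

On $B$ we define

$$\hat M=h^{1/2}M_\ell\,g^{-1/2},\qquad \Pi(y,x)=q_\ell(x-y)\frac{h(x)}{g(y)}.$$

Then $\mathbb E\hat M^*f\hat M=\Pi f$. The Markov kernel $\Pi$ is reversible with respect to a probability distribution $\pi_*=(1+o(1))\,hg/R^3$.

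**Lemma 5.** *(a) For $1\le j\le\sigma^{-2}$ one has $\Pi^j(y,x)\prec(j\ell)^{-3/2}$ and $\sum_y\Pi^j(y,x)\prec1$.*

*(b) For all $j$ one has $\sum_y\Pi^j(y,x)\prec\rho^{-6\epsilon}$.*

*(c) For $j\ge J_0$ one has $\Pi^j(y,x)=(1+O(\rho))\,\pi_*(x)$.*

*Proof.* Put $t=j\ell$. By (10), $\Pi^j(y,x)$ is at most $Ch(x)/g(y)$ times the probability that the $q$-walk goes from $y$ to $x$ and is in $B$ at all block times. We may assume $|x-y|\le r_t$. Then

$$h(x)/g(y)\prec\prod_i\max\Big(1,\frac{\sqrt t}{d_i(y)+\sqrt\ell}\Big).$$

Apart from a negligible event, the walk stays within $r_\ell$ of $B$. Given the moduli of the coordinates of its steps, its three coordinates are independent symmetric walks. By the reflection principle, the probability of surviving until time $t/2$ is at most the probability that each coordinate has moved by at most $d_i(y)+3r_\ell$. Up to logarithms, this is the inverse of the product above. The remaining time contributes $Ct^{-3/2}$, and (a) follows.

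Since $\sup\Pi^j$ does not increase with $j$, part (b) follows from $R^3\rho^{3/2}\asymp\rho^{-6\epsilon}$.

For (c), divide $B$ into a grid of cells with sides between $\sqrt\ell$ and $2\sqrt\ell$. If $x$ lies in a cell $Q$ and $y$ lies in $Q$ or an adjacent cell, then $\pi_*(x)\Pi(x,y)\ge c\,\pi_*(x)\pi_*(y)/\pi_*(Q)$. The weights $\pi_*(Q)$ are comparable to a product of unimodal weights on three paths of length at most $R/\sqrt\ell$. Such a product has Poincaré constant $O(R^2/\ell)$. So $\Pi$ has spectral gap at least $c\ell/R^2$. Its spectrum is nonnegative because $\ell$ is even, and $\min\pi_*\ge\rho^C$. ∎

### 6.2 One block

Put $Y_f=\hat M^*f\hat M-\Pi f$ and $Y=\hat M^*\hat M-1$. For $i\ne j$, the mean $\mathbb E|Y_{ij}|^2$ depends only on the sites $x,y$ of $i,j$. We call it $b(x,y)$. This is the effective two-body potential, and its range is $2r_\ell$.

**Lemma 6.** *Let $A=\Psi\Psi^*$ be a fixed matrix on $B$ with density $u$, and let $f$ be real.*

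*(a) The density of $\hat MA\hat M^*$ at $x$ is $\prec\ell^{-3/2}\sum_{|y-x|\le r_\ell}u(y)$.*

*(b) $\|\Psi^*Y_f\Psi\|\prec\|f\|_\infty(\|\Psi\|\sqrt\Theta+\Theta)$, where $\Theta=\ell\|u\|_\infty$. In particular $\|\hat M\|^2\prec\ell$.*

*(c) ${\rm tr}(AY_f)\prec\|u\|_\infty\|f\|_1^{5/6}\|f\|_\infty^{1/6}$.*

*(d) $\mathbb EY_{ii}Y_{jj}\prec(1+|x-y|)^{-1}$.*

*(e) $b\prec1$ and $\sum_yb(x,y)\prec\ell$. If $h(x)\ge\rho^\epsilon$, then $N\sum_yb(x,y)=(1+o(1))\,v\ell$.*

*Proof.* Let $\Psi_s=\bar h^{1/2}M_sg^{-1/2}\Psi$, and let $u_s$ be the density of $\Psi_s\Psi_s^*$. Insert independent phases to the right of $M_s$. Khinchin's inequality in Hilbert space and Lemma 3(a) give

$$u_s(x)\prec(1+s)^{-3/2}\sum_{|y-x|\le r_s}u(y)\prec\|u\|_\infty. \tag{11}$$

This contains (a).

Put $f_s=q_{\ell-s}*(hf)/\bar h$. Then $Z_s=\Psi_s^*f_s\Psi_s$ is a martingale, and $Z_\ell-Z_0=\Psi^*Y_f\Psi$. We have

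$$\|f_s\|_1\le C\|f\|_1,\qquad\|f_s\|_\infty\le C\|f\|_\infty,\qquad\|f_s\|_\infty\prec(1+\ell-s)^{-3/2}\|f\|_1.$$

By Lemma 2(a), ${\rm tr}(Z_\ell-Z_0)\prec\|u\|_\infty(\sum_s\|f_s\|_1\|f_s\|_\infty)^{1/2}$. Performing the sum gives (c).

For (b), Lemma 2(b) gives $V\le C\|f\|_\infty^2\|u_s\|_\infty\|\Psi_s\|^2$ at step $s$. Stop when $\|u_s\|_\infty$ exceeds $\rho^{-\theta}\|u\|_\infty$, or when $\|\Psi_s\|^2$ exceeds $E=\rho^{-4\theta}(\|\Psi\|^2+\Theta)$. By the second and third inequalities of Section 3.2, the stopped martingale moves by $\prec\|f\|_\infty(\rho^{-\theta}\Theta E)^{1/2}$.

The first kind of stop is negligible by (11). To exclude the second, use the martingale with $\bar h$ in place of $hf$. For it $Z_s\asymp\Psi_s^*\Psi_s$, and its movement is much smaller than $E$. This proves (b). The same argument works without weights. It can also be started at a later time $s_0$, with $\Theta$ replaced by a bound on $\sum_{s\ge s_0}\|u_s\|_\infty$.

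For (d), apply Lemma 2(c) to the martingales with $\Psi=e_i$ and $\Psi=e_j$. By (11), step $s$ contributes $\prec(1+s)^{-3/2}$, and it contributes only if $3r_s\ge|x-y|$.

The first two bounds in (e) follow from $\|\hat Me_i\|\prec1$ and $\|\hat M\|^2\prec\ell$. If $h(x)\ge\rho^\epsilon$, then $h$ and $g$ equal $h(x)(1+\mathcal O(\sigma))$ within distance $2r_\ell$ of $x$. Since $\|M_\ell1_B\|^2\prec\ell$, we get $\|\hat M^*\hat Me_i-W_\ell e_i\|\lesssim\sigma\sqrt\ell$. Finally, $\mathbb E\|W_\ell e_i\|^2=\tau(W_\ell^2)=(1+o(1))v\ell$. ∎

Now let $P$ be a projection of rank $k$ on $B$ whose density satisfies $\|u\|_\infty\le\rho^{1-8\epsilon}$. Its mean field is $\phi=bu\lesssim\sigma^2$. We compensate for it with the factor $a=(1+\phi)^{1/2}$. Let $P'$ be the projection onto the range of $\hat MaP$, with density $u'$. Let $\mathcal G=Pa\hat M^*\hat MaP$ be the Gram matrix, regarded as an operator on the range of $P$.

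**Lemma 7.** *For $|f|\le1$,*

$$\|\mathcal G-1\|\lesssim\sigma,\qquad u'(f)-u(\Pi f)\lesssim k\sigma^2, \tag{12}$$

$$\mathbb Eu'(f)-u(\Pi f)\lesssim k\sigma^3+\sigma^2\sqrt{k\,u\big(\Pi f^2-(\Pi f)^2\big)}, \tag{13}$$

$$\log\det\mathcal G=u(\phi)-\tfrac12{\rm tr}(PY)^2+\mathcal O(k\sigma^3),\qquad \mathbb E\,{\rm tr}(PY)^2=u(\phi)+\mathcal O(k\sigma^3). \tag{14}$$

*Proof.* Write $\bar f=\Pi f$. Lemma 6(b) with $\Psi=(P,\ \sigma^{-2}(a-1)P)$ gives $\|PY_fP\|\lesssim\sigma$ and $\|PaY_faP-PY_fP\|\lesssim\sigma^3$. By Lemma 6(c), ${\rm tr}(PY_f)$ and ${\rm tr}(P\bar fPY)$ are $\mathcal O(\rho R^{5/2})$, hence $\mathcal O(k\sigma^3)$.

Expanding $u'(f)={\rm tr}[Pa(\bar f+Y_f)aP\,\mathcal G^{-1}]$, we find

$$u'(f)-u(\bar f)={\rm tr}\big[P\bar fP(YPY-\phi)\big]+\big[u(\bar f\phi)-{\rm tr}(PY_fPY)\big]+\mathcal O(k\sigma^3). \tag{15}$$

This proves (12). Expanding the logarithm gives the first part of (14).

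Split $Y=Y^d+Y^o$ into its diagonal and off-diagonal parts, and split $Y_f$ likewise. Mixed terms vanish under phase averaging. By Lemma 6(d), splitting the sum at distance $\rho^{-1/3}$,

$$\mathbb E\|PY^dP\|_{HS}^2=\sum_{i,j}\mathbb EY_{ii}Y_{jj}\,|P_{ij}|^2\lesssim k\rho^{1/3}\le k\sigma^4.$$

So the terms containing $Y^d$ contribute $\mathcal O(k\sigma^3)$ to the means. Phase averaging also gives $\mathbb EY^oPY^o=\phi+\mathcal O(\rho)$. This completes (14), and it shows that the first term in (15) has mean $\mathcal O(k\sigma^3)$.

For the second term put $H=f\hat M-\hat M\bar f$. For $i\ne j$ we have $(Y_f)_{ij}=Y_{ij}\bar f_j+(\hat M^*H)_{ij}$. Therefore

$$\mathbb E\,{\rm tr}(PY_f^oPY^o)=u(\bar f\phi)+\mathcal O(k\rho)+\sum_{i\ne j}P_{ii}P_{jj}\,\mathbb E(\hat M^*H)_{ij}Y_{ji}.$$

Now $\mathbb E\|He_j\|^2$ equals $\Pi f^2-\bar f^2$ at the site of $j$, and $\|\hat M\|^2\prec\ell$. By the Cauchy–Schwarz inequality the last sum is

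$$\prec\big[\ell\,\|u\|_\infty\,u(\Pi f^2-\bar f^2)\,u(\phi)\big]^{1/2}.$$

This proves (13). ∎

### 6.3 One cycle

Call a set $S$ of $k$ indices in $B$ *regular* if it satisfies two conditions. Every ball of radius $s\ge1$ contains at most $\rho^{-\epsilon}(1+\rho s^3)$ of its points. Every ball of radius $\rho^{-1/5}$ contains fewer than $10$. Evenly spaced sets are regular.

Take independent blocks $\hat M_1,\dots,\hat M_J$. Let $P_1$ project onto $\hat M_1\mathbb C^S$, with Gram matrix $\mathcal G_0$. Obtain $P_{j+1}$ from $P_j$ and $\hat M_{j+1}$ as in Section 6.2, and denote the corresponding quantities by $u_j,\phi_j,a_j,\mathcal G_j$. For fixed $\eta>0$ put

$$\mathcal M_B=\hat M_Ja_{J-1}\cdots a_1\hat M_1,\qquad \log\lambda_j=\begin{cases}\rho^{-9\epsilon}\ell\rho,& j\le J_0,\\ (v+\eta)\ell\rho,& j>J_0.\end{cases}$$

**Lemma 8.** *Let $S$ be regular and $\rho$ small. With probability at least $1-\rho^{100}$, we have $a_j^2\max(1,h/g)\le\lambda_j$ for all $j<J$, and there is a regular set $S'$ with*

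$$\log|\det\mathcal M_B(S',S)|^2\ge\big(\tfrac v2-\eta\big)k\rho J\ell,\qquad \log\|\mathcal M_B(S',S)^{-1}\|\le\sigma^{-3/2}. \tag{16}$$

*Proof.* **The first block.** Use the martingale $Z_s$ from Lemma 6 with $\Psi=1_S$ and $f=1$, and put $s_0=\lfloor\rho^{-1/10}\rfloor$. Join points of $S$ at distance at most $2r_{s_0}$. By regularity the resulting clusters have fewer than $10$ points. Up to negligible terms, $Z_{s_0}$ is block diagonal in the clusters, and the weights are comparable on each cluster. So Lemma 3(b,c) gives $\|Z_{s_0}^{\pm1}\|\prec1$.

By (11), $\|u_s\|_\infty\prec\rho^{-\epsilon}(s^{-3/2}+\rho)$ during this block. The proof of Lemma 6(b) then gives $\|Z_\ell-Z_{s_0}\|\lesssim\sigma$. Hence $\|\mathcal G_0^{-1}\|\prec1$, and by Lemma 6(a) the density of $P_1$ is $\prec\rho^{1-\epsilon}$.

From here on, subscripts count blocks. Lemma 5(b) yields

$$\|u_1\Pi^j\|_\infty\prec\rho^{1-7\epsilon}\quad\text{for all }j. \tag{17}$$

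We stop the process when $\|u_j\|_\infty$ first exceeds $\rho^{1-8\epsilon}$. The next two steps hold up to that time.

**The coarse density.** Fix $j\le J$ and $|f|\le1$, and put $f_i=\Pi^{j-i}f$. Then $u_j(f)-u_1(f_1)$ is the sum of the increments $u_{i+1}(f_{i+1})-u_i(\Pi f_{i+1})$. By (12) its martingale part is $\mathcal O(\sqrt J\,k\sigma^2)$.

Applying (12) to $f_{i+1}^2$ and telescoping gives $\sum_iu_i(\Pi f_{i+1}^2-f_i^2)\lesssim k$. By (13), the sum of the conditional means is therefore $\mathcal O(Jk\sigma^3+\sqrt J\,k\sigma^2)$. Thus

$$u_j(f)-u_1(\Pi^{j-1}f)\lesssim k\sigma. \tag{18}$$

**The fine density.** Let $m=\lfloor\sigma^{-7/4}\rfloor$ and $i_0=\max(1,j-m)$. Over the last blocks we compare with the linear evolution $\Psi_{i_0}=P_{i_0}$, $\Psi_{i+1}=\hat M_{i+1}a_i\Psi_i$.

As long as $\|\Psi_i\|^2\le2$ we have $\Psi_i\Psi_i^*\le2P_i$. The Gram matrix $\Psi_i^*\Psi_i$ then has drift $\mathcal O(\sigma^2)$ and, by Lemma 6(b), martingale increments $\mathcal O(\sigma)$. So it stays within $\mathcal O(\sqrt m\,\sigma)=\mathcal O(\sigma^{1/8})$ of the identity. Consequently the density $\tilde u_j$ of $\Psi_j\Psi_j^*$ equals $(1+\mathcal O(\sigma^{1/8}))u_j$.

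For $f=\Pi^{j-i}(\cdot,x)$, Lemma 5(a) gives $\|f\|_1\prec1$ and $\|f\|_\infty\prec\ell^{-3/2}$. By Lemma 6(c),

$$\tilde u_{i+1}(f)=\tilde u_i\big((1+\phi_i)\Pi f\big)+\mathcal O(\rho\ell^{-1/4})=\tilde u_i(\Pi f)+\mathcal O(\rho\sigma^2).$$

Summing, $\tilde u_j\Pi=u_{i_0}\Pi^{j-i_0+1}+\mathcal O(\rho\sigma^{1/4})$ pointwise. If $i_0>1$, we apply (18) at time $i_0$ to the function $\Pi^{m+1}(\cdot,x)$, which is $\prec\rho^{3/2}\sigma^{-3/8}$. The resulting error is $\mathcal O(\rho\sigma^{5/8})$. In either case,

$$\|u_j\Pi-u_1\Pi^j\|_\infty\lesssim\rho\sigma^{1/8}. \tag{19}$$

The mass of $u_j$ in a ball of radius $r_\ell$ is at most twice the mass of $u_j\Pi$ in the ball of radius $2r_\ell$. So Lemma 6(a) and (12) give $\|u_{j+1}\|_\infty\prec\|u_j\Pi\|_\infty$. By (17) and (19) this is $\prec\rho^{1-7\epsilon}$. The process is therefore stopped only with negligible probability.

**The growth rate.** Let $j>J_0$. By (19) and Lemma 5(c), $u_{j-1}\Pi=k\pi_*+\mathcal O(\rho\sigma^{1/8})$, and hence $u_j\prec\rho$. Apply (12) and Lemma 6(c) with $f=b(x,\cdot)$. The fluctuation is $\mathcal O(\rho\ell^{5/6})$, so Lemma 6(e) gives

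$$\phi_j(x)=v\ell\rho\,\big(h(x)^2+o(1)\big)$$

uniformly in $x$. For $j\le J_0$ we have $\phi_j\prec\rho^{-8\epsilon}\ell\rho$. Together with (10), this proves the bounds involving $\lambda_j$.

By (18), $u_j(h^2)=(1-o(1))k$ for $j>J_0$. We now sum (14) over the blocks. The errors and the martingale part are $\mathcal O(k\sigma)$, and the first block loses at most $k\log(1/\rho)$. Since $\rho J\ell\asymp\rho^{-15\epsilon}$,

$$\sum_{j=0}^{J-1}\log\det\mathcal G_j\ge\big(\tfrac v2-o(1)\big)k\rho J\ell,\qquad \sum_{j=0}^{J-1}\log^+\|\mathcal G_j^{-1}\|\lesssim\sigma^{-1}. \tag{20}$$

**The final set.** Let the columns of $\Omega$ be an orthonormal basis for the range of $P_J$. Draw $S'$ with probability $|\det\Omega_{S'}|^2$. By Hadamard's inequality, a set of $u_J$-mass $\lambda$ contains at least $j$ points of $S'$ with probability at most $\lambda^j/j!$. As $u_J\le\rho^{1-\epsilon/2}$, the set $S'$ is regular with probability tending to one.

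With probability at least $3/4$ we have $|\det\Omega_{S'}|^2\ge\frac14\binom{NR^3}k^{-1}\ge\rho^{Ck}$. Cramer's rule and the Cauchy–Binet formula bound the mean of $\|\Omega_{S'}^{-1}\|^2_{HS}$ by $kNR^3$. So some regular $S'$ satisfies both $|\det\Omega_{S'}|^2\ge\rho^{Ck}$ and $\|\Omega_{S'}^{-1}\|\le\rho^{-C}$. Together with (20), this proves (16). ∎

## 7. The thermodynamic limit and the lower bound

Take $L=L_1=\lceil\rho^{-3}\rceil$. Fill a fraction $1-o(1)$ of $\Lambda$ with translates of $B$, at distance at least $w$ from each other and at least $\ell^2$ from the boundary. Put a regular set in each box. Their union $S$ has $\bar k=(1+o(1))\rho n$ elements, and we call it regular as well.

In each box we run the process of Section 6.3, driven by the same gauge field on $\mathbb Z^3$. Whenever the bound on $a_j$ in Lemma 8 fails in a box, we replace $a_j$ there by $1$. Let $\mathcal M^0$ be the direct sum of the matrices $\mathcal M_B$. Let $\mathcal M$ be the product with the same factors $a_j$ but with the true blocks $h^{1/2}M^\Lambda_\ell g^{-1/2}$, which act on the union of the boxes.

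We first compare the two products. The boundary of $\Lambda$ changes a block by at most $C^\ell e^{-c\ell^2}$. The entries between different boxes have mean square at most $\rho^{-C}e^{-cw^2/\ell}$. Each block, together with its factor $a_j$, increases a mean squared Hilbert–Schmidt norm by at most $\lambda_j$, up to a negligible correction. Telescoping gives

$$\mathbb E\|\mathcal M-\mathcal M^0\|_{HS}^2\le\rho^{-C}e^{-cw^2/\ell}\prod_j\lambda_j\le e^{-3\sigma^{-2}}.$$

So $\|\mathcal M-\mathcal M^0\|\le e^{-\sigma^{-2}}$ except with negligible probability. Suppose that this holds and that Lemma 8 holds in every box. This event, which we call success, has probability at least $1-n\rho^{100}$. On it, the second bound in (16) gives

$$|\det\mathcal M(S',S)|\ge\tfrac12|\det\mathcal M^0(S',S)|.$$

Let $c_j=a_j(h/\lambda_jg)^{1/2}$ on the boxes and $c_j=0$ elsewhere. These are diagonal contractions that depend only on the past. Evolve $e_S$ for $J\ell$ steps with the true transfer matrices, applying $c_j$ after block $j$. Skip any contraction that would reduce the norm by a factor larger than $e^{n^2}$. The resulting vector $\xi$ always satisfies $\log\|\xi\|\ge-n^3$. By Lemma 1(a),

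$$F_{t+J\ell}(e_S)\ge\mathbb EF_t(\xi).$$

Without skipping, the product of matrices that we apply differs from $\mathcal M$ only by the scalar $\prod_j\lambda_j^{-1/2}$ and by the outer factors $h^{1/2}$ and $g^{-1/2}$. These factors cost at most $C\bar k\log(1/\rho)$. Also $\sum_j\log\lambda_j=(v+\eta+o(1))\rho J\ell$. On success, (16) therefore gives

$$\log|\xi_{S'}|\ge-\big(\tfrac v4+2\eta\big)\bar k\rho J\ell.$$

No contraction is skipped in this case, because a loss of $e^{n^2}$ cannot be recovered in $J\ell$ steps.

Let $F_t^{\min}$ be the minimum of $F_t(e_S)$ over regular sets. On success we apply Lemma 1(b) with $S'$. Otherwise Lemma 1(b,c) gives $F_t(\xi)\ge F_t^{\min}-Cn^3$. Since $n^4\rho^{100}\to0$,

$$F^{\min}_{t+J\ell}\ge F_t^{\min}-\big(\tfrac v4+2\eta\big)\bar k\rho J\ell-1.$$

Iterating, we obtain

$$\Gamma_{L_1}(\bar k)\ge-\big(\tfrac v4+3\eta\big)\rho\bar k.$$

We insert this into (3) and (5) with $\rho=\delta/v$. The surface terms are $O(\rho^3)$, and $\eta$ is arbitrary. This gives the lower bound in (1) and completes the proof of the Theorem. ∎

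## 8. The Dirac spectrum at the edge

We now prove the Corollary. By (3), $\Phi$ is convex in $\mu$, so (1) can be differentiated. This gives part (a).

The eigenvalues of $D$ lie in a fixed disc, and their mean distribution is invariant under $z\to-z$. By Sections 2.1 and 3.1, its logarithmic potential converges for all ${\rm Re}\,z\ne0$ and every $N$. So the distribution converges to $\nu=\Delta\Phi/2\pi$. Since $\Phi_0$ is harmonic for ${\rm Re}\,z>0$, the measure $\nu$ vanishes there wherever $\delta<0$.

The function $\chi$ is smooth and has a strictly negative derivative in ${\rm Re}\,z$, so $\nabla m_\pi\ne0$. By (1), locally uniformly in $\zeta$,

$$s^{-2}(\Phi-\Phi_0)(z_0+s\zeta)\ \longrightarrow\ \frac{\big(-\nabla m_\pi(z_0)\cdot\zeta\big)_+^2}{4v(z_0)}.$$

Taking the Laplacian gives (2) for smooth $\varphi$. The positivity of $\nu$ extends it to continuous $\varphi$. ∎

Equation (2) can be compared with the effective theory. In [5] the resolvent inside a strip of half-width $x_0$ is $\Sigma\,{\rm Re}\,z/x_0$, where $\Sigma$ is the chiral condensate. This corresponds to the eigenvalue density $\Sigma/2\pi x_0$.

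In our model, let the edge cross the real axis at $x_0$, and take first $N\to\infty$ and then $x_0\to0$. The spectral distribution of $iD_s$ tends to the Kesten–McKay law of degree six. Its density at zero is $\Sigma/\pi$, with $\Sigma=\sqrt5/6$. Using (6), we find

$$\chi\simeq\frac\Sigma{x_0},\qquad|\nabla m_\pi|\simeq\frac1{x_0},\qquad v\simeq\frac1{2\Sigma x_0},\qquad\frac{|\nabla m_\pi|^2}{4\pi v}\simeq\frac{\Sigma}{2\pi x_0}.$$

Thus (2) reproduces the relation of [5] between the width and the height of the strip. It also gives the exact height of the edge at finite mass and finite $N\ge N_0$.

## 9. Conclusions

We have shown that, in a four-dimensional quenched lattice gauge theory with a fixed large number of colours, the edge of the Dirac spectrum is determined by one and two pions. The pion mass fixes its position, and the quark-exchange amplitude fixes its height. Equivalently, the top of the Lyapunov spectrum of the transfer matrix obeys the equation of state of a dilute Bose gas, with the exact coefficient.

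The result concerns the limiting eigenvalue distribution near its edge. It does not determine the density deep inside the strip, and it does not exclude a vanishing fraction of eigenvalues outside. The proof uses the independence of the time slices, the phases of the $U(N)$ links and the absence of backward hopping. Finite coupling, the gauge group $SU(3)$ and the full staggered operator are not covered.
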